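# Approximate Separation for Networks with Low-Connectivity Constraints: Hardness Below a Factor of 6/5

Claude

*Autonomous unpublished manuscript*

Grötschel, Monma and Stoer proved that exact separation is NP-hard for Steiner partition, partition, node partition, and lifted 2-cover inequalities. Using the 2026 proof of the Unique Games Conjecture, we show that separation for each class remains NP-hard when some inequality is violated by any fixed factor below 6/5, even at points that satisfy all cut and node cut inequalities. For node partition inequalities this requires no nodes of type 0. For Steiner partition inequalities with a fixed number of terminals, we characterize the exact factor at which detecting a violation becomes polynomial; for three terminals it is 12/11. We also show, without unique games, how the number and the degrees of the nodes of type 0 affect exact separation of Steiner partition inequalities.

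---

A cutting plane code for survivable network design must repeatedly find an inequality that the current fractional solution violates. Grötschel, Monma and Stoer (1992) built such a code on partition, node partition, and lifted 2-cover inequalities. They justified their use of heuristics by proving that separation is NP-hard for these classes and for the partition inequalities of the Steiner tree problem. Their theorem allows the possibility that only very small violations are hard to detect. A code can usually ignore those, so it is natural to ask whether substantial violations can always be found.

We show that they cannot, unless P = NP. For each of the four classes and every ε > 0, it is NP-hard to distinguish a point that satisfies the whole class from one that violates some member by a fraction 1/6 − ε of its right-hand side.

Earlier positive results concern networks without nodes of type 0. Cunningham (1985) and Barahona (1992) separate the partition inequalities for spanning trees, and Baïou, Barahona and Mahjoub (2000) treat more general right-hand sides. Kerivin and Mahjoub (2002) separate partition inequalities when all types are 1 or 2. We show that node partition inequalities are hard in that same setting, even approximately. On the negative side, the APX-hardness of the 3-way cut problem (Dahlhaus et al. 1994) can be carried over to separation, but with a factor barely above 1. We know of no stronger published bound.

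Much more is known for the multiway cut problem. Manokaran et al. (2008) convert integrality gaps of the relaxation of Călinescu, Karloff and Rabani (2000) into unique games hardness. This gap is 12/11 for three terminals (Karger et al. 2004, Cheung, Cunningham and Tang 2006) and at most 1.2787 in general (Brakensiek et al. 2026a). Angelidakis, Makarychev and Manurangsi (2017) proved a lower bound of 6/5, since improved by Brakensiek et al. (2026b) and Chakarov and Makarychev (2026). These lower bounds do not apply directly to separation, because a partition inequality may group the terminals arbitrarily and its right-hand side depends on the grouping. We prove an estimate for the instance of Angelidakis, Makarychev and Manurangsi that holds for all groupings, and adapt the method of Manokaran et al. to preserve it.

The reduction starts from the unique games problem. Its NP-hardness was conjectured by Khot (2002) and proved in a recent preprint of OpenAI (2026). Without that result, the hardness statements in Theorems 1 and 2 and the Corollary hold under Khot's conjecture.

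Section 1 gives notation and states the main theorems. Section 2 analyzes the gap instance, and Section 3 derives hardness for Steiner partition inequalities. Section 4 treats the other three classes. Section 5 concerns exact separation, and Section 6 lists what remains open.

## 1. NOTATION AND STATEMENT OF THE MAIN RESULTS

Let $G=(V,E)$ be a graph, with parallel edges allowed, and let $r\in\{0,1,2\}^V$ be a vector of node types. For $W\subseteq V$, let $\delta(W)$ be the set of edges leaving $W$, and put $r(W):=\max_{v\in W}r_v$. The edges between disjoint sets $W$ and $W'$ form $[W:W']$. The edges between different members of a partition form $\delta(W_1,\dots,W_p)$. We write $x(F):=\sum_{e\in F}x_e$.

The *cut*, *node cut* and *trivial inequalities* are

$$
\begin{aligned}
x(\delta(W))&\ge \min\{r(W),r(V\setminus W)\} &&\text{for }\emptyset\ne W\subsetneq V,\\
x(\delta_{G-z}(W))&\ge 1 &&\text{for } z\notin W,\ r(W)=r(V\setminus(W\cup\{z\}))=2,\\
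0\le x_e&\le 1 &&\text{for } e\in E.
\end{aligned}\tag{1}
$$

They can be checked in polynomial time. The polytope **2ECON**$(G;r)$ is the convex hull of the 0/1 solutions of the cut inequalities.

Suppose first that all types are 0 or 1. The nodes of type 1 form the set $T$ of *terminals*. A *Steiner partition* is a partition $W_1,\dots,W_p$ of $V$ in which every part contains a terminal. For $p\ge2$ it induces the *Steiner partition inequality*

$$x(\delta(W_1,\dots,W_p))\ge p-1. \tag{2}$$

The other three classes concern instances with nodes of type 2. Every set $W_i$ or $H_i$ with $i\ge1$ below must contain a node of positive type. A partition of $V$ with $p\ge2$ induces the *partition inequality*

$$x(\delta(W_1,\dots,W_p))\ge\begin{cases}p&\text{if } r(W_i)=2\text{ for at least two } i,\\ p-1&\text{otherwise.}\end{cases}\tag{3}$$

A node $z$ and a partition of $V\setminus\{z\}$ with at least two parts of type 2 induce the *node partition inequality*

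$$x(\delta_{G-z}(W_1,\dots,W_p))+\sum_{i:\,r(W_i)=1}x([\{z\}:W_i])\ge p-1. \tag{4}$$

Finally, let $H_0,H_1,\dots,H_p$ partition $V$, with $p\ge3$. Let $D\subseteq\delta(H_0)$ be an odd set of at least three edges, called *teeth*. Suppose that each $H_i$, $i\ge1$, meets at most two teeth, and meets none unless $r(H_i)=2$. The *lifted 2-cover inequality* is

$$x(\delta(H_0,H_1,\dots,H_p)\setminus D)\ge p-\lfloor |D|/2\rfloor. \tag{5}$$

For a given class and a point $y\ge0$, let $\sigma(y)$ be the minimum of $a^Ty/b$ over the inequalities $a^Tx\ge b$ of the class. Thus $y$ satisfies the class if and only if $\sigma(y)\ge1$. Otherwise $1-\sigma(y)$ is the largest relative violation, the objective of the problem **RELSEP** of Grötschel, Monma and Stoer. For a fixed rational $\alpha\ge1$ we study the following problem.

**The problem α-SEP for a class of inequalities.** *The input is $(G,r)$ and a rational point $y\ge0$ with either $\sigma(y)\ge1$ or $\sigma(y)<1/\alpha$. Decide which case holds.*

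Any routine that finds some violated inequality whenever $\sigma(y)<1/\alpha$ solves α-SEP. So does any algorithm that approximates $\sigma(y)$ within the factor $\alpha$.

To state the results, consider class (2) and a partition $\pi=\{T_1,\dots,T_p\}$ of the terminals with $p\ge2$. Let $\Delta_p$ be the simplex of probability vectors in $\mathbb R^p$, with vertices $e_1,\dots,e_p$. Put

$$\operatorname{lp}(\pi):=\min\Big\{\sum_{uv\in E}\tfrac12\, y_{uv}\|x^u-x^v\|_1 \;\Big|\; x^v\in\Delta_p\ (v\in V),\ x^t=e_i\ (t\in T_i)\Big\}.$$

This is the Călinescu–Karloff–Rabani relaxation after each $T_i$ has been shrunk to a node. Define

$$\sigma^*(y):=\min_\pi\frac{\operatorname{lp}(\pi)}{|\pi|-1},\qquad \gamma_k:=\sup\frac{\sigma(y)}{\sigma^*(y)},\qquad \gamma:=\sup_{k\ge3}\gamma_k,$$

where the first supremum is over rational instances with $k$ terminals and $\sigma(y)>0$. Clearly $\sigma^*\le\sigma$. Applying the known upper bounds on the multiway cut integrality gap to each $\pi$ gives

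$$\gamma_3\le 12/11,\qquad \gamma\le1.2787. \tag{6}$$

**Theorem 1.** *We have $\gamma\ge6/5$. For every $\alpha<\gamma$ and each of the classes (2), (3), (4) and (5), α-SEP is NP-hard, even for points that satisfy (1). For class (4) this remains true if no node has type 0 and $y\in$* **2ECON**$(G;r)$.

**Theorem 2.** *Fix $k\ge3$ and consider class (2) on instances with $k$ terminals.*

a. *If $\alpha\ge\gamma_k$, then α-SEP is solvable in polynomial time.*

b. *If $\alpha<\gamma_k$, then α-SEP is NP-hard, even for points that satisfy (1).*

c. *We have $\gamma_k\ge 6(k-1)/(5k-4)$. In particular, $\gamma_3=12/11$.*

For comparison, summing cut inequalities shows that a point satisfying (1) has relative violation at most $(k-2)/(2k-2)$ in class (2). By Theorem 2, hardness extends to every level below one third of this maximum. For $k=3$ the fraction one third is best possible unless P = NP.

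Theorem 2a is immediate. For fixed $k$ we compute $\sigma^*(y)$ by solving a bounded number of linear programs. If $\sigma(y)\ge1$, then $\sigma^*(y)\ge1/\gamma_k\ge1/\alpha$. If $\sigma(y)<1/\alpha$, then $\sigma^*(y)<1/\alpha$.

## 2. A GAP THAT HOLDS FOR ALL STEINER PARTITIONS

Let $n$ be a multiple of 3. The *triangular grid* has as nodes the points of $\Delta_3$ whose coordinates are multiples of $1/n$. Two nodes are adjacent if their $\ell_1$-distance is $2/n$. A labeling of the nodes by $0,1,2,3$ is *non-opposite* if, for $i=1,2,3$, the corner $e_i$ has label $i$ and no node with $x_i=0$ has label $i$.

The next statement is Lemma 3 of Angelidakis, Makarychev and Manurangsi. Property b is read off from the weights in their proof.

**Lemma 1.** *The triangular grid has rational edge weights $w\ge0$ such that:*

a. *the total weight is $(5/6+O(1/n))\,n$;*

b. *each of the two edges at a corner has weight $1/6$;*

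c. *in every non-opposite labeling, the edges with differently labeled ends have total weight at least 1.*

We build a graph $G_{k,n}$ on the points of $\Delta_k$ whose coordinates are multiples of $1/n$, at most three of them nonzero. The terminals are $e_1,\dots,e_k$. The *side* $S_{jl}$ is the set of nodes on the segment from $e_j$ to $e_l$, ends included. The edges are as follows.

- Each triangular face carries its own copy of the grid edges, with values $y:=3w$.
- Each side carries one additional path of $n$ edges through its consecutive nodes, with values $y:=1$.

This is essentially the multiway cut instance of Angelidakis, Makarychev and Manurangsi. They bound the partitions that separate all terminals. We need a bound for every Steiner partition.

**Lemma 2.** *Every Steiner partition of $G_{k,n}$ satisfies*

$$y(\delta(W_1,\dots,W_p))\ge\binom k2(p-1).$$

**Proof.** Call the corner $e_i$ *free* in the face $\{i,j,l\}$ if the part containing $e_i$ does not meet $S_{jl}$. We claim that if a face has $g$ free corners, then the partition cuts grid edges of that face of total value at least $g$.

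Label the nodes of the face as follows. All nodes in the part of a free corner $e_i$ get label $i$. Each corner that is not free gets its own index. All remaining nodes get label 0. The part of a free corner contains no other corner of the face, so this labeling is well defined, and it is non-opposite.

An edge with differently labeled ends is either cut by the partition or incident to a corner that is not free. By Lemma 1b, the edges of the second kind have total value at most $3-g$. By Lemma 1c, both kinds together have value at least 3. This proves the claim.

Now suppose that the side $S_{jl}$ meets exactly $t_{jl}$ parts. Each of the other $p-t_{jl}$ parts contains a terminal $e_i$, which is free in the face $\{i,j,l\}$. Hence the number of free corners, summed over all faces, is at least $\sum_{j<l}(p-t_{jl})$. Moreover, the additional path on $S_{jl}$ is cut at least $t_{jl}-1$ times. The total value cut is therefore at least

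$$\sum_{j<l}\big[(p-t_{jl})+(t_{jl}-1)\big]=\binom k2(p-1).\qquad\blacksquare$$

**Proof of Theorem 2c.** Lemma 2 gives $\sigma(y)\ge\binom k2$. Let $\pi$ be the partition of the terminals into singletons, and map each node of $G_{k,n}$ to itself. Every edge then has $\frac12\|x^u-x^v\|_1=1/n$, so

$$\operatorname{lp}(\pi)\le3\binom k3\Big(\frac56+O(1/n)\Big)+\binom k2=\binom k2\Big(\frac{5k-4}{6}+O(k/n)\Big).$$

Since $\sigma^*(y)\le\operatorname{lp}(\pi)/(k-1)$, letting $n\to\infty$ proves the bound. For $k=3$ it agrees with (6). ∎

Letting $k\to\infty$ gives $\gamma\ge6/5$.

## 3. FROM GAPS TO HARDNESS OF SEPARATION

This section proves Theorem 2b. The construction follows Manokaran et al., and the decoding by influences goes back to Khot et al. (2007). We give the whole argument because we need its conclusion for partitions with any number of parts.

### 3.1. Two Known Results

A *unique game* consists of a bipartite multigraph with sides $A$ and $B$, an integer $R$, and a permutation $\varphi_f$ of $[R]:=\{1,\dots,R\}$ for each edge $f$. A labeling $L:A\cup B\to[R]$ satisfies $f=ab$ if $L(b)=\varphi_f(L(a))$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

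**Lemma 3** (OpenAI 2026; see also Xie 2026, Section 8.3.1). *For every $\zeta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.*

Let $\Omega$ be a finite probability space, and let $g:\Omega^R\to[0,1]$ have the orthogonal (Efron–Stein) decomposition $\sum_{J\subseteq[R]}g_J$. Put

$$\operatorname{Inf}_j^{\le d}(g):=\sum_{J\ni j,\ |J|\le d}\|g_J\|_2^2 .$$

These quantities are convex in $g$. Each is at most 1, and their sum over $j$ is at most $d$. Draw $\omega\in\Omega^R$, and obtain $\omega'$ by resampling each coordinate independently with probability $\eta$. Put

$$N_\eta(g):=\mathbb E\,[g(\omega)(1-g(\omega'))]\ge0.$$

**Lemma 4.** *For every $\theta\in(0,1/2)$ there is a $c>0$ with the following property. For every $\Omega$ and every $\eta\in(0,1)$ there are $\tau>0$ and $d$, independent of $R$, such that $N_\eta(g)\ge c\sqrt\eta$ whenever $\theta\le\mathbb Eg\le1-\theta$ and $\operatorname{Inf}_j^{\le d}(g)\le\tau$ for all $j$.*

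**Proof.** Let $X,Y$ be standard normal variables with correlation $1-\eta$, and choose $t$ with $\Pr[X\le t]=\mathbb Eg$. Theorem 4.4 of Mossel, O'Donnell and Oleszkiewicz (2010) gives, for every $\varepsilon>0$ and suitable $\tau,d$ depending only on $\Omega,\eta,\varepsilon$,

$$\mathbb E[g(\omega)g(\omega')]\le\Pr[X\le t,\,Y\le t]+\varepsilon.$$

Hence $N_\eta(g)+\varepsilon$ is at least

$$\Pr[X\le t<Y]=\frac1{2\pi}\int_{1-\eta}^1\frac{e^{-t^2/(1+\rho)}}{\sqrt{1-\rho^2}}\,d\rho\ \ge\ \frac{e^{-t^2}}{2\pi}\sqrt{2\eta}.$$

Since $|t|$ is bounded in terms of $\theta$, the last expression is at least $2c\sqrt\eta$ for some $c=c(\theta)>0$. Take $\varepsilon=c\sqrt\eta$. ∎

### 3.2. The Construction

Let $1\le\alpha<\gamma_k$. Fix an instance $(G,T,y)$ with $k$ terminals whose values $\sigma$ and $\sigma^*$ satisfy $\sigma>\alpha\sigma^*$. It has $s\ge1$ nodes of type 0, since otherwise $\sigma=\sigma^*$. Fix a partition $\pi=\{T_1,\dots,T_p\}$ and rational vectors $x^v\in\Delta_p$ that attain $\sigma^*$.

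We regard $x^v$ as a distribution on $[p]$. For each edge $uv$, fix a rational coupling of $x^u$ and $x^v$ whose two components differ with probability $\frac12\|x^u-x^v\|_1$.

Choose constants in the following order.

1. Choose a rational $\theta\in(0,1/k)$ with $\alpha(\sigma^*+\theta)<(1-2\theta)^2\sigma$, and take $c$ from Lemma 4.
2. Choose an integer $M$ with $3s/M\le\theta$ and $k\sigma/(cM)\le\theta$. Put $\eta:=M^{-4}$.
3. Take $\tau$ and $d$ from Lemma 4, valid for all the distributions $x^v$.
4. Choose $0<\zeta\le\eta$ with $4dsk\zeta/\tau^2\le\theta$, and take $R$ from Lemma 3.

Given a unique game, we build a graph $G'$ with edge values $y'$. Its terminals are the nodes of $T$. Its nodes of type 0 are the triples $(v,b,\omega)$ with $v\in V\setminus T$, $b\in B$ and $\omega\in[p]^R$. For $t\in T$, the symbol $(t,b,\omega)$ denotes $t$ itself. For a game edge $f$, define $\omega^f$ by $\omega^f_{\varphi_f(j)}:=\omega_j$.

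Draw $a\in A$ with probability proportional to its degree. Then draw two game edges $f=ab$ and $f'=ab'$ at $a$, uniformly and independently. The graph $G'$ has two kinds of edges.

- *Cost edges.* For each $uv\in E$, draw the pairs $(\omega_j,\omega'_j)$, $j\in[R]$, independently from the coupling for $uv$. Each outcome gives an edge from $(u,b,\omega^f)$ to $(v,b,\omega'^f)$. Its value is $y_{uv}$ times the probability of the outcome.
- *Noise edges.* For each $v\in V\setminus T$, draw $\omega$ from $(x^v)^{\otimes R}$ and obtain $\omega'$ by resampling each coordinate with probability $\eta$. Each outcome gives an edge from $(v,b,\omega^f)$ to $(v,b',\omega'^{f'})$. Its value is $M^3$ times the probability of the outcome.

Loops are discarded. Everything except the game is fixed, so the construction takes polynomial time.

### 3.3. Analysis

**Lemma 5.** *If the game has value at least $1-\zeta$, then $\sigma(y')\le\sigma^*+\theta$.*

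**Proof.** Let $L$ be an optimal labeling. Put $T_i$ into part $i$, and put each node $(v,b,\omega)$ of type 0 into part $\omega_{L(b)}$. The two rules agree at a terminal $t\in T_i$, because a vector drawn from $(x^t)^{\otimes R}$ has all coordinates equal to $i$.

The parts of the two ends of a cost edge are $\omega_j$ and $\omega'_j$, where $j=\varphi_f^{-1}(L(b))$. The cost edges that are cut therefore have total value $\operatorname{lp}(\pi)$.

A noise edge is cut only if $f$ or $f'$ is unsatisfied, or coordinate $L(a)$ is resampled. The noise edges that are cut therefore have total value at most $sM^3(2\zeta+\eta)\le3s/M\le\theta$. Dividing by $p-1$ gives the result. ∎

**Lemma 6.** *If the game has value at most $\zeta$, then $\sigma(y')\ge(1-2\theta)^2\sigma$.*

**Proof.** Let $\ell:V(G')\to[m]$ describe a Steiner partition with $2\le m\le k$ parts, and let $C$ be the value it cuts. We must show that $C\ge(1-2\theta)^2\sigma(m-1)$, so we may assume $C\le k\sigma$.

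For $v\in V\setminus T$ and $i\in[m]$, define the following functions on the product space with measure $(x^v)^{\otimes R}$:

$$h_{b,v,i}(\omega):=\mathbf 1[\ell(v,b,\omega)=i],\qquad g_{a,v,i}(\omega):=\mathbb E_{f=ab}\,h_{b,v,i}(\omega^f).$$

Call $a$ *influential* if $\operatorname{Inf}_j^{\le d}(g_{a,v,i})>\tau$ for some $v,i,j$. Call $a$ *decided* if for every $v\in V\setminus T$ there is an $i$ with $\mathbb Eg_{a,v,i}\ge1-\theta$.

First we bound the probability that $a$ is influential. For $b\in B$, let $\Lambda_b$ be the set of coordinates $j$ with $\operatorname{Inf}_j^{\le d}(h_{b,v,i})\ge\tau/2$ for some $v$ and $i$. Then $|\Lambda_b|\le2dsk/\tau$. Suppose that $v,i,j$ witness that $a$ is influential. By convexity,

$$\tau<\mathbb E_{f=ab}\operatorname{Inf}^{\le d}_{\varphi_f(j)}(h_{b,v,i}).$$

Thus $\varphi_f(j)\in\Lambda_b$ for at least a fraction $\tau/2$ of the edges at $a$.

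Label each influential $a$ by such a $j$, and each $b$ with $\Lambda_b\neq\emptyset$ by a uniformly random element of $\Lambda_b$. Label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $\Pr[a\text{ influential}]\cdot\tau^2/(4dsk)$. It is at most $\zeta$, so $\Pr[a\text{ influential}]\le\theta$.

Next we bound the probability that $a$ is not decided. Given $a$, the edges $f$ and $f'$ are independent. Hence the noise edges cut by $\ell$ have total value

$$M^3\,\mathbb E_a\sum_{v,i}N_\eta(g_{a,v,i})\le C\le k\sigma. \tag{7}$$

Suppose that $a$ is neither influential nor decided. For some $v$, the largest of the means $\mathbb Eg_{a,v,i}$ is below $1-\theta$. It is at least $1/k>\theta$, because these means sum to 1. By Lemma 4, the sum in (7) is then at least $c\sqrt\eta=c/M^2$. So such $a$ have probability at most $k\sigma/(cM)\le\theta$. Altogether,

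$$\Pr[a\text{ decided}]\ge1-2\theta .$$

For a decided $a$, define $\ell_a:V\to[m]$ as follows. On $T$ it agrees with $\ell$. For $v\notin T$, let $\ell_a(v)$ be the index $i$ with $\mathbb Eg_{a,v,i}\ge1-\theta$. Every index occurs on $T$, so $\ell_a$ is a Steiner partition of $G$ with exactly $m$ parts. It therefore cuts value at least $\sigma(m-1)$.

Let $uv$ be cut by $\ell_a$. Given $a$, the ends of the random cost edge for $uv$ lie in parts $\ell_a(u)$ and $\ell_a(v)$, each with probability at least $1-\theta$. This edge is thus cut by $\ell$ with probability at least $1-2\theta$. Summing over $uv$ and averaging over $a$ gives $C\ge(1-2\theta)^2\sigma(m-1)$. ∎

**Proof of Theorem 2b.** Divide $y'$ by $(1-2\theta)^2\sigma$. By Lemmas 5 and 6, games of value at most $\zeta$ now give $\sigma(y')\ge1$, and games of value at least $1-\zeta$ give $\sigma(y')<1/\alpha$.

It remains to enforce (1). The values are bounded by a constant, so we can split edges into parallel edges of value at most 1. Then we test the cut inequalities. Those with positive right-hand side belong to class (2), so a violation can occur only if the game has high value. In that event we output instead a cycle on $k$ terminals with all values 1/2. This point satisfies (1), and by (6) it has $\sigma\le k/(2k-2)\le3/4<1/\alpha$. ∎

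### 3.4. A Consequence for the Linear Relaxation

Let $Q$ be the set of points $x\ge0$ that satisfy all inequalities (2).

**Corollary.** *Let $\alpha<\gamma$. Unless P = NP, no polynomial algorithm returns, for every connected $G$, terminal set $T$ and cost vector $c\ge0$, a point $x\in Q$ with $c^Tx\le\alpha\min\{c^Tx'\mid x'\in Q\}$.*

**Proof.** Choose a rational $\varepsilon>0$ with $\alpha':=\alpha(1+\varepsilon)+\varepsilon<\gamma$. We use such an algorithm to solve $\alpha'$-SEP at a point $y$ satisfying (1). Delete the edges with $y_e=0$ and the components without terminals.

For a probability vector $q$ on $E$, run the algorithm with $c_e:=(q_e+\varepsilon/|E|)/y_e$. Note that $c^Ty=1+\varepsilon$. If the answer has $c^Tx>\alpha(1+\varepsilon)$, then $y\notin Q$ and we are done. Otherwise the ratios $x_e/y_e$ lie in $[0,\alpha(1+\varepsilon)|E|/\varepsilon]$, and their $q$-average is at most $\alpha(1+\varepsilon)$.

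Choose the successive vectors $q$ by the multiplicative weights rule, with these ratios as gains. After polynomially many rounds, the mean gain of each edge exceeds the mean of the $q$-averages by at most $\varepsilon$ (Arora, Hazan and Kale 2012). The mean $\bar x\in Q$ of the answers then satisfies $\bar x\le\alpha'y$. Hence $\sigma(y)\ge1/\alpha'$, which also decides the problem. ∎

## 4. THE INEQUALITIES FOR TWO-CONNECTED NETWORKS

We now finish the proof of Theorem 1. Given $\alpha<\gamma$, choose $k$ and a rational $\alpha'$ with $\alpha<\alpha'<\gamma_k$. We start from an instance $(G,T,y)$ of $\alpha'$-SEP for class (2) that satisfies (1). In any inequality under consideration, $p_1$ and $p_2$ count the parts of types 1 and 2, not including $H_0$.

### 4.1. Node Partition Inequalities

Add a node $z_0$ and join it to every node of $G$ by two parallel edges of value 1. Give the terminals type 2 and all other nodes type 1.

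Every edge set that contains the new edges is 2-edge-connected and spanning. The extended point is a convex combination of incidence vectors of such sets, so it lies in the **2ECON** polytope. The node cut inequalities at $z_0$ are cut inequalities of the original instance. Those at any other node hold because of the new edges. Thus (1) is satisfied.

A Steiner partition of $G$ induces an inequality (4) at $z_0$ with the same two sides as (2). So a violation by a factor greater than $\alpha'$ is preserved.

Conversely, suppose that $y$ satisfies (2), and consider an inequality (4) at a node $z$. If $z\ne z_0$, the new edges join the part of $z_0$ to each of the other $p-1$ parts, so the inequality holds. If $z=z_0$, merge all parts of type 1 into one part of type 2. The result is a Steiner partition of $G$, so the old edges contribute at least $p_2-1$. The new edges contribute at least $p_1$, and the inequality again holds.

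### 4.2. Partition and Lifted 2-Cover Inequalities

Choose an integer $N$ with $1/\alpha'+2/N\le1/\alpha$. Let $G_N$ consist of $N$ copies of $(G,y)$ that share one terminal $t$ and are otherwise disjoint. Its cut inequalities hold, because a cut between two terminals separates $t$ from a terminal in some copy.

If $y$ satisfies (2) in $G$, then (2) also holds in $G_N$. Indeed, suppose that the terminals of one copy lie in $q$ parts of a Steiner partition. Restrict the partition to that copy, and merge its parts without terminals into the part of $t$. This shows that the copy contributes at least $q-1$. Every part other than that of $t$ is counted by at least one copy.

Attach a cycle $c_0c_1\dots c_5c_0$, where $c_0=t$ and the other five nodes are new, and give its edges value 1. The cycle nodes get type 2, the remaining terminals type 1, and all other nodes type 0. The cycle ensures the cut inequalities with right-hand side 2 and all node cut inequalities. So the extended point satisfies (1).

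*Suppose that $y$ satisfies (2).* Consider an inequality (3) or (5). Its parts of type 1, together with the rest of $G_N$, form a Steiner partition of $G_N$ with $p_1+1$ parts. No edge cut by this partition is a tooth. Hence the edges of $G_N$ contribute at least $p_1$.

If $p_2=1$, the right-hand side is at most $p_1$ and we are done. Let $p_2\ge2$. At least two cycle edges leave each part of type 2. In (3) the cycle therefore contributes at least $p_2$, as required.

In (5), let $u$ be the number of cycle edges counted on the left. Each of them meets at most two of the sets $H_1,\dots,H_p$, and each tooth meets exactly one. Thus $2p_2\le2u+|D|$. Since $u$ is an integer, $u\ge p_2-\lfloor|D|/2\rfloor$, and (5) holds.

*Suppose instead that $\sigma(y)<1/\alpha'$.* Use a minimizing partition in every copy, and unite the parts that contain $t$. This gives a Steiner partition $W_1,\dots,W_p$ of $G_N$, with $p\ge N+1$, that cuts a value $C<(p-1)/\alpha'$.

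- For (3), add the part $\{c_1,\dots,c_5\}$.
- For (5), take $H_0=\{c_1,c_2,c_5\}$, the parts $W_1,\dots,W_p,\{c_3\},\{c_4\}$, and the teeth $c_0c_1$, $c_2c_3$, $c_4c_5$.

In both cases the left-hand side is $C+2$ and the right-hand side is $p+1$. Their ratio is less than $1/\alpha'+2/N\le1/\alpha$. This completes the proof of Theorem 1. ∎

## 5. EXACT SEPARATION AND THE NODES OF TYPE 0

The telephone networks of Grötschel, Monma and Stoer have few or no nodes of type 0. By Theorem 1 this does not make class (4) easy. It does help for class (2), to which this section is confined. Nothing here depends on Lemma 3.

The *slack* of a Steiner partition is $y(\delta(W_1,\dots,W_p))-(p-1)$. We allow $p=1$, which has slack 0.

### 5.1. Few Nodes of Type 0

Let $T=\{t_1,\dots,t_k\}$ and $S:=V\setminus T$. The function $f(W):=\frac12y(\delta(W))-1$ is submodular, and the slack equals $1+\sum_if(W_i)$. Step 1 below is the greedy procedure that Barahona (1992) uses for spanning trees.

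**Algorithm 1**

*Step 1.* For $i=1,\dots,k$, set
$$z_{t_i}:=\min\{f(A)-z(A\setminus\{t_i\})\mid t_i\in A\subseteq\{t_1,\dots,t_i\}\},$$
and let $A_i$ attain the minimum. Put $F(W):=f(W)-z(W\cap T)$.

*Step 2.* For each nonempty $U\subseteq S$, find a set $B_U$ that minimizes $F(W)$ subject to $W\cap S=U$ and $W\cap T\ne\emptyset$.

*Step 3.* Find a partition $U_1,\dots,U_m$ of $S$ that minimizes $\sum_jF(B_{U_j})$.

*Step 4.* Start with the family $A_1,\dots,A_k,B_{U_1},\dots,B_{U_m}$. While two members intersect, replace them by their union. Output the result.

**Theorem 3.** *With $s$ nodes of type 0, Algorithm 1 finds a Steiner partition of minimum slack in time $3^s$ times a polynomial in the input size.*

**Proof.** By Step 1, $F(A)\ge0$ for all nonempty $A\subseteq T$, and $F(A_i)=0$. Let $\mu$ be the minimum in Step 3. Every Steiner partition then has $\sum_iF(W_i)\ge\mu$, and its slack is $1+z(T)+\sum_iF(W_i)$.

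The initial family in Step 4 covers $V$ and has total $F$-value $\mu$. At all times, each member contains a terminal and each node of $S$ lies in exactly one member. So two intersecting members $W,W'$ meet in a nonempty subset of $T$, and

$$F(W\cup W')\le F(W)+F(W')-F(W\cap W')\le F(W)+F(W').$$

The output is thus a Steiner partition of total $F$-value at most $\mu$, which is optimal.

Once one terminal is required to lie in the set, each minimization in Steps 1 and 2 is a minimum cut problem. There are $k2^s$ of these. Step 3 takes $O(3^s)$ operations by dynamic programming over subsets. ∎

### 5.2. Nodes of Type 0 with Small Degree

If the nodes of type 0 are pairwise nonadjacent, the multiway cut problem is trivial. Separation is not, because the terminals must still be grouped.

**Theorem 4.** *Suppose that the nodes of type 0 are pairwise nonadjacent. Deciding whether some inequality (2) is violated takes polynomial time if each of them has at most three neighbors. It is NP-complete if each has four neighbors, even for points that satisfy (1).*

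**Proof.** Once the terminals are partitioned, each node of type 0 is best placed in a part to which it sends the largest value.

Consider such a node with values $y_1\le y_2\le y_3$ to terminals $t_1,t_2,t_3$, adding zero values if it has fewer neighbors. Replacing $y_3$ by $\min\{y_3,y_1+y_2\}$ does not change its contribution. If the three terminals lie in $j$ parts, a check of the five cases shows that this contribution is

$$(y_1+y_2-y_3)(j-1)+(y_3-y_2)\,\mathbf 1[t_1,t_3\text{ separated}]+(y_3-y_1)\,\mathbf 1[t_2,t_3\text{ separated}].$$

All coefficients are nonnegative. Cut functions are submodular, and so is the indicator that a set meets $\{t_1,t_2,t_3\}$. Hence the slack is a constant plus $\sum_if'(W_i\cap T)$ for a submodular function $f'$ on $T$. Steps 1 and 4 of Algorithm 1 minimize this sum in polynomial time, with submodular minimization (Grötschel, Lovász and Schrijver 1988) in place of minimum cuts.

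For the second statement, membership in NP is clear. We reduce from the maximum cut problem: given a simple graph $K$ with $n\ge3$ nodes and $m$ edges, and an integer $1\le h\le m$, decide whether $K$ has a cut of size at least $h$. Put $\varepsilon:=1/(3mn)$, and create two terminals $v',v''$ for each node $v$ of $K$.

- Join the nodes $v'$ in a cycle whose $n$ edges have equal values, with sum $n-1-\varepsilon(2m-(h-1)/2)$.
- Join $v'$ to $v''$ by an edge of value $1-\varepsilon\deg_K(v)/2$.
- For each edge $uv$ of $K$, join a new node of type 0 to $u',u'',v',v''$ by edges of value $\varepsilon$.

Consider a Steiner partition in which $p_0$ parts meet the cycle. Call it *regular* if $p_0\in\{1,n\}$ and each $v''$ either lies with $v'$ or is the only terminal of its part.

Evaluate the slack first with $\varepsilon=0$. The cycle contributes $p_0-1$ if $p_0=1$, and at least $p_0-p_0/n$ otherwise. At least $p-p_0$ edges $v'v''$ are cut, with equality only under the stated condition on the nodes $v''$. So a partition that is not regular has slack at least $1/n$. Restoring $\varepsilon$ lowers edge values by at most $3\varepsilon m=1/n$ in total. Hence only regular partitions can be violated.

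For a regular partition, let $X$ be the set of nodes $v$ for which $v'$ and $v''$ are separated. Place the nodes of type 0 optimally.

If $p_0=1$, the node for $uv$ contributes $\varepsilon|X\cap\{u,v\}|$. The slack is then $\frac\varepsilon2\sum_{v\in X}\deg_K(v)\ge0$.

If $p_0=n$, that node contributes $3\varepsilon$ when $u,v\in X$ and $2\varepsilon$ otherwise. Writing $m_X$ for the number of edges of $K$ inside $X$, the slack is

$$-\varepsilon\Big(2m-\frac{h-1}2\Big)-\frac\varepsilon2\sum_{v\in X}\deg_K(v)+\varepsilon(2m+m_X)=\frac\varepsilon2\big(h-1-|\delta_K(X)|\big).$$

Every set $X$ can occur. So some inequality is violated if and only if $K$ has a cut of size at least $h$. A violated partition has at least $n\ge3$ parts, and all values lie in $[0,1]$, so (1) holds. ∎

## 6. OPEN QUESTIONS

For $k\ge4$, Theorem 2 identifies the threshold as $\gamma_k$ but does not determine its numerical value. Its algorithm decides α-SEP without necessarily producing a partition. For $k=3$, minimum cuts and the 12/11-approximation for 3-way cut do produce a violated inequality whenever $\sigma(y)<11/12$.

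When the number of terminals is part of the input, we have proved only a lower bound on the threshold, and we claim no matching algorithm for any of the four classes. We also do not know whether the multiway cut gap of 1.2325 of Chakarov and Makarychev admits an analogue of Lemma 2. Any better lower bound on $\gamma$ would apply to all four classes through Theorem 1.
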